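\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RR}{\mathbb{R}}

\title{Exact confidence limits with unknown variance after any group sequential stopping rule, with application to average bioequivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exact theory of confidence limits after a sequential trial with normal responses assumes a known variance. We remove this assumption. For a coefficient in a normal linear model and any prespecified stopping rule, with any number of looks, we construct a p-value that is exactly uniform at the true value and monotone in the hypothesized value. The resulting limits have their nominal tail probabilities for all values of the nuisance parameters, never cross, and depend only on the sufficient statistic. The one requirement is that looks are at least two subjects apart in a one-sample trial, or three in a parallel or cross-over trial, and an example shows that it cannot be dropped. At each look the limits are uniformly most accurate given what is reported at earlier looks, and in large samples nothing is lost by not knowing the variance. They give a sequential Two One-Sided Tests (TOST) procedure that needs no futility bound. After sample size reestimation the same construction improves uniformly on combinations of stagewise $t$ tests.

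\medskip
\noindent\textbf{Keywords:} \emph{Adaptive design, Bioequivalence, Exact confidence limits, Group sequential trial, Stagewise ordering, Unknown variance}
\end{abstract}

\section{Introduction}

Bioequivalence trials are run in stages mainly because the variance of the pharmacokinetic endpoints is uncertain at planning \cite{potvin,maurer}. The exact theory of confidence limits after a sequential trial, however, treats that variance as known. This is so for the classical limits \cite{siegmund,trm}. It is also so for the limits that {\O}sterdal, Raymond and Pipper \cite{orp}, building on \cite{bran02}, derive for a two-stage adaptive TOST procedure. These authors identify three difficulties. Coverage becomes asymptotic once the variance is estimated. Their proof that the limits are ordered needs a binding futility bound, and without one the limits cross in some of their simulations. Finally, they see no evident construction for designs, such as those of \cite{potvin}, that test both hypotheses again at the second stage.

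The first difficulty is not special to bioequivalence. A group sequential $t$ test of one value $\delta_0$ of the effect can be calibrated exactly \cite{jt91}. Under any other value $\delta$, its stopping probabilities depend on $(\delta-\delta_0)/\sigma$, so the usual inversion breaks down. Indeed, the review \cite{lsc} describes the exact method as restricted to models without nuisance parameters. The general alternatives are either approximate, as are corrected pivots and hybrid resampling \cite{woodroofe,keener,chuanglai}, or conservative, as are repeated confidence intervals and anytime-valid methods \cite{jt89,wangramdas,koobs}. Exact limits are known for special designs. Stein's procedure \cite{stein} estimates the variance from the first stage only, and a combination of stagewise $t$ tests \cite{lw} can be inverted exactly when the trial cannot stop early. See \cite{robertson} for a recent survey.

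In this paper we give what is, to our knowledge, the first construction with all of the following properties:
\begin{itemize}
\item[1)] Exactly nominal coverage with unknown variance, for a stopping rule of any shape and with any number of looks, finite or not,
\item[2)] Limits that cannot cross and that agree with the final decision, with or without stopping for futility,
\item[3)] Use of all the data through the sufficient statistic, with finite sample optimality and no asymptotic loss.
\end{itemize}
The third property is what makes the problem hard, since Student's interval from the first stage alone has the other two.

To introduce the idea, consider a fixed design and the null hypothesis of non-equivalence
$$
H_0:\ |\theta|\geq\Delta .
$$
Let $\pi^\delta$ be the shifted p-value, that is, the p-value of Student's test of $\theta\le\delta$. The TOST procedure rejects $H_0$ if $\pi^{-\Delta}\le\alpha$ and $\pi^{\Delta}>1-\alpha$. The $1-2\alpha$ confidence limits are the points where $\delta\mapsto\pi^\delta$ passes $\alpha$ and $1-\alpha$. Two facts make this work: $\pi^\theta$ is uniform, and $\pi^\delta$ increases with $\delta$.

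Uniformity has a geometric explanation. If $\theta=\delta$, then given the sufficient statistic for the nuisance parameters the data are uniform on a sphere, and $\pi^\delta$ is the relative area of a cap. We keep this picture in the sequential setting. At each look we redistribute the p-values of the continuing outcomes over the current sphere, in the order of the current estimate. This preserves uniformity. It is less clear that it preserves monotonicity, because both the centre and the radius of the sphere move with $\delta$, and the continuation region is arbitrary. Our main observation is that it always does, provided the new stage contributes two dimensions to the sphere.

Section \ref{sec:tost} gives the construction and the main results. Section \ref{sec:mult} applies them to several endpoints, and Section \ref{sec:ssr} to data driven changes of the design. Section \ref{sec:large} treats large samples, and Section \ref{sec:disc} discusses limitations. The propositions are proved in the Appendix.

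\section{An exact sequential TOST procedure}\label{sec:tost}

Let the responses be
$$
Y_i=\theta x_i+w_i^T\beta+\sigma\varepsilon_i,\qquad i=1,2,\dots,
$$
with known covariates $x_i,w_i$, independent standard normal $\varepsilon_i$, and unknown $\theta$, $\beta$ and $\sigma>0$. In a one-sample trial $x_i=1$ and $w_i$ is absent. In a parallel trial $x_i$ is the treatment indicator and $w_i=1$. In a $2\times2$ cross-over trial $Y_i$ is the period difference, $x_i=\pm1$ codes the sequence, and $w_i=1$. Stage effects and baseline covariates may be added to $w_i$.

The data are inspected after $n_1<n_2<\cdots$ subjects, and the trial ends at look $N$. A \emph{stopping rule} is any $N$ that is almost surely finite for all parameter values and for which
$$
B_k=\{N\ge k\}
$$
is a Borel event determined by the first $n_{k-1}$ responses. We assume that
\begin{equation}\label{block}
n_k-n_{k-1}\ \ge\ 2+\operatorname{rank}(w_{n_{k-1}+1},\dots,w_{n_k}),\qquad k\ge2 .
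\end{equation}
This asks for two new subjects per look in a one-sample trial, and three in a parallel or cross-over trial. In these trials a rule that inspects every subject is covered after rounding the final sample size up by at most one or two, respectively.

At look $k$, let $E_k\subset\RR^{n_k}$ be the orthogonal complement of the columns of the matrix with rows $w_1^T,\dots,w_{n_k}^T$. Write $\tilde y$ and $\tilde x_k$ for the projections on $E_k$ of a response vector $y$ and of $(x_1,\dots,x_{n_k})$. Put $I_k=\|\tilde x_k\|^2$ and $\nu_k=\dim E_k-1$, and assume $I_1>0$ and $\nu_1\geq1$. The usual statistics are
$$
\hat\theta_k=\frac{\tilde x_k^Ty}{I_k},\qquad
\hat\sigma_k^2=\frac{\|\tilde y-\hat\theta_k\tilde x_k\|^2}{\nu_k},\qquad
T_k^\delta=\frac{\sqrt{I_k}\,(\hat\theta_k-\delta)}{\hat\sigma_k}.
$$
Let $\pi_k^\delta$ be the upper tail probability of $T_k^\delta$ in the $t$ distribution with $\nu_k$ degrees of freedom.

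It is convenient to regard all the $Y_i$ as defined, whether observed or not. If $\theta=\delta$, then
$$
C_k^\delta(y)=\bigl(y-\tilde y,\ R_k^\delta(y)\bigr),\qquad R_k^\delta(y)=\|\tilde y-\delta\tilde x_k\|^2,
$$
is complete and sufficient for $(\beta,\sigma)$ in the model for the first $n_k$ responses \cite[Ch.~4]{lr}. Given this statistic the responses are uniform on a sphere. We denote the uniform distribution on the sphere $\{y':C_k^\delta(y')=C_k^\delta(y)\}$ by $\mu_{k,y}^\delta$. On that sphere $T_k^\delta$ is an increasing function of $\hat\theta_k$.

The overall shifted p-values are defined by $p_1^\delta=\pi_1^\delta$ and, for $k\ge2$,
\begin{equation}\label{rec}
p_k^\delta(y)=\min\Bigl\{a\in[0,1]:\ \mu_{k,y}^\delta\bigl(B_k,\ p_{k-1}^\delta\le a\bigr)\ \ge\ \mu_{k,y}^\delta\bigl(B_k,\ \hat\theta_k>\hat\theta_k(y)\bigr)\Bigr\}.
\end{equation}
On the null set $\{\hat\sigma_k=0\}$ we put $p_k^\delta=1/2$. In words, consider all data sets on the sphere that would have reached look $k$. If a fraction $v$ of them have a larger estimate than the observed one, then the new p-value is the $v$-quantile of their previous p-values. If the trial cannot stop before look $k$, this gives $p_k^\delta=\pi_k^\delta$.

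For $0<a<1$ and $0<\alpha<1/2$ define
$$
q(a)=\inf\{\delta:\ p_N^\delta>a\},\qquad l=q(\alpha),\qquad u=q(1-\alpha).
$$
These depend on the data only through $N$, the fitted values and $\hat\sigma_N$. They do not depend on the plan for looks that never took place. If $N=1$, then $l$ and $u$ are Student's limits. Our main result is the following. It is proved in Appendix A.1.

\begin{prop}\label{main}
Assume (\ref{block}). For every stopping rule and every $0<a<1$ the following hold.
\begin{itemize}
\item[(a)] For every outcome, $p_N^\delta$ is nondecreasing in $\delta$, and $l\le u$.
\item[(b)] For all $(\theta,\beta,\sigma)$, $p_N^\theta$ is uniform on $[0,1]$, $q(a)$ is almost surely finite, and $P(q(a)>\theta)=P(q(a)\ge\theta)=a$. In particular
$$
P(\theta\le l)=P(\theta\ge u)=\alpha,\qquad P(l<\theta<u)=1-2\alpha .
$$
\item[(c)] For each $\delta$, the events $\{p_N^\delta\le a\}$ and $\{q(a)>\delta\}$ agree almost surely. The procedure that rejects $H_0$ when $p_N^{-\Delta}\le\alpha$ and $p_N^{\Delta}>1-\alpha$ therefore rejects almost surely exactly when $[l,u]\subset(-\Delta,\Delta)$. Its type 1 error is at most $\alpha$.
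\end{itemize}
\end{prop}

It follows that $q(1/2)$ is exactly median unbiased. Note also that $p_k^\delta$ involves the rule only at looks before $k$, so the rule may itself be phrased in terms of the limits. One may, for instance, stop at the first look where the current interval lies inside the margins, or else at a maximal sample size. This uses the unadjusted $1-2\alpha$ interval at the first look and still controls the type 1 error, because (\ref{rec}) makes the necessary correction at later looks.

Several ingredients of (\ref{rec}) are known. Conditioning on a complete sufficient statistic is the classical route to similar tests \cite{lr}, and the same spheres appear in the selective $t$ test of \cite{fst}. Preserving a rejection probability when a trial is extended is the principle of M\"uller and Sch\"afer \cite{ms}. Its versions for a single null hypothesis with nuisance parameters \cite{tsm,gbb} are the closest precursors of one step of (\ref{rec}). With known variance, a matching of quantiles underlies the backward image method of \cite{glm}. What is new here is the recursion for an arbitrary rule and, above all, its monotonicity in $\delta$, which turns a family of tests into confidence limits.

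The next result shows that the recursion is not an arbitrary choice. We write $N\wedge k=\min(N,k)$. The proof is in Appendix A.2.

\begin{prop}\label{opt}
Fix a stopping rule and a value $\delta$.
\begin{itemize}
\item[(a)] Let $\psi$ be a possibly randomized test based on the data up to look $k$. Suppose that $E\psi=a$ for $\theta=\delta$ and all $(\beta,\sigma)$, and that $\psi=\one\{p_N^\delta\le a\}$ on $\{N<k\}$. Then, for all $(\beta,\sigma)$,
$$
P(p_{N\wedge k}^\delta\le a)\ge E\psi\ \text{ if }\theta>\delta,\qquad
P(p_{N\wedge k}^\delta\le a)\le E\psi\ \text{ if }\theta<\delta .
$$
Both inequalities are strict unless the two tests agree almost surely.
\item[(b)] Suppose that, for every $k$, $\check p_k$ is a function of $(C_k^\delta,\hat\theta_k)$ that is nonincreasing in $\hat\theta_k$, and that $\check p_{N\wedge k}$ is uniform for $\theta=\delta$ and all $(\beta,\sigma)$. Then $\check p_N=p_N^\delta$ almost surely.
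\end{itemize}
\end{prop}

For a trial with two looks, (a) says that $l$ and $u$ are uniformly most accurate among all exact limits that equal Student's limits after an early stop. In general it says that each look is used optimally given the earlier ones. Taking $\psi=\one\{p^\delta_{N\wedge(k-1)}\le a\}$ shows that a further look never reduces accuracy. The requirement in (b), exactness under every truncation of the trial, is the analogue of the truncation adaptability that Liu and Hall \cite{liuhall} impose on unbiased estimators.

We next relate the limits to conventional tests. The proof is in Appendix A.3.

\begin{prop}\label{compat}
Assume (\ref{block}) and $N\le K$.
\begin{itemize}
\item[(a)] Suppose the trial continues at look $k<K$ exactly when $d_k<T_k^{\delta_0}<b_k$, and rejects $\theta\le\delta_0$ when $T_N^{\delta_0}\ge b_N$. If this has probability $\alpha$ at $\theta=\delta_0$, then almost surely the test rejects if and only if $l>\delta_0$.
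\item[(b)] Let $b_1,\dots,b_K$ satisfy $P(T_k^\theta\ge b_k\text{ for some }k\le K)\le\alpha$, and put $D_k=\{T_k^{-\Delta}\ge b_k,\ T_k^{\Delta}\le-b_k\}$. Suppose the trial stops at look $k<K$ only if $D_k$ occurs. Then almost surely $D_N$ implies $[l,u]\subset(-\Delta,\Delta)$.
\end{itemize}
\end{prop}

Part (a) supplies exact, decision consistent limits for the ordinary group sequential $t$ test. Part (b) concerns the group sequential TOST that retests both hypotheses at every look. With the same sampling rule, the interval declares bioequivalence whenever that procedure does.

Finally, condition (\ref{block}) cannot be dropped. The proof is in Appendix A.4.

\begin{prop}\label{sharp}
In the one-sample model with $n_1=2$, $n_2=3$ and $\alpha=0.05$, there is a stopping rule for which $p_N^{1/2}\le\alpha<p_N^{-1/2}$ with positive probability.
\end{prop}

Proposition \ref{opt} does not use (\ref{block}). In this example the most powerful exact tests are therefore not nested, and no confidence limit is dual to them.

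\section{Multiple endpoints}\label{sec:mult}

Bioequivalence must usually be shown for both $\log(C_{max})$ and $\log(AUC)$. Suppose endpoint $j$ follows the model of Section \ref{sec:tost} with effect $\theta^{(j)}$, and allow any dependence between endpoints. In the spirit of the separate decisions in \cite{orp}, give each endpoint a stopping rule $N^{(j)}$ based on its own data, and recruit until all have stopped. Compute $l^{(j)}$ and $u^{(j)}$ at look $N^{(j)}$, and put
$$
l^{min}=\min_j l^{(j)},\qquad u^{max}=\max_j u^{(j)} .
$$
Then $l^{min}\le u^{max}$ always. Applying Proposition \ref{main} to the endpoints with the smallest and the largest effect gives
$$
P\bigl(\min_j\theta^{(j)}\le l^{min}\bigr)\le\alpha,\qquad P\bigl(\max_j\theta^{(j)}\ge u^{max}\bigr)\le\alpha .
$$
Declaring bioequivalence when $[l^{min},u^{max}]\subset(-\Delta,\Delta)$ is thus an intersection-union test \cite{bergerhsu} of level $\alpha$, at every sample size and for every covariance matrix.

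A different rule is proposed in \cite{orp}. The lower margin is tested with the endpoint that has the smaller estimate, and the upper margin with the other. That rule has no finite sample guarantee of this kind. To see this, fix the first stage and take
$$
\theta^{(1)}=-\Delta-\epsilon^2,\qquad \theta^{(2)}=-\Delta+\epsilon^2,\qquad \sigma^{(1)}=\epsilon,\qquad \sigma^{(2)}=\epsilon^3 .
$$
As $\epsilon\to0$, the second endpoint has the smaller estimate with probability tending to $1/2$. On that event both selected statistics tend to $+\infty$ in probability, so bioequivalence is declared at the first stage. The supremum of the type 1 error is therefore at least $1/2$ at every sample size. This does not contradict Proposition 3 of \cite{orp}, which is an asymptotic statement at fixed parameter values.

\section{Sample size reestimation}\label{sec:ssr}

A prespecified sample size rule, blinded or not, is a stopping rule whose looks are the possible total sample sizes. Proposition \ref{main} therefore covers the sampling rules of \cite{potvin,maurer,orp} for one endpoint, once the second stage is rounded up to, say, a multiple of four. Some adjustment is needed here, since even blinded reestimation can invalidate Student's test \cite{glimm}.

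More generally, suppose that at each look a prespecified Borel rule either stops the trial or chooses the size and covariates of the next stage from a countable list, and that the trial ends almost surely. This includes response adaptive allocation. We call the sequence of chosen stages the \emph{history}. For a history with $k$ stages, let $B$ be the event that these $k$ stages are chosen.

Suppose further that there are always $K\ge2$ stages, each admitting its own $t$ test with shifted p-value $r_k^\delta$. The standard analysis then uses
$$
Q^\delta=Q(r_1^\delta,\dots,r_K^\delta),
$$
where the Borel function $Q$ is nondecreasing in each argument and maps independent uniform variables to a uniform variable \cite{lw,bran02}. Its conditional error function before the last stage is
$$
A^\delta(a)=\int_0^1\one\{Q(r_1^\delta,\dots,r_{K-1}^\delta,v)\le a\}\,dv .
$$
With $B$ the event of the observed history, define
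\begin{equation}\label{comb}
\bar p^{\,\delta}(y)=\min\Bigl\{a\in[0,1]:\ \int_B A^\delta(a)\,d\mu_{K,y}^\delta\ \ge\ \mu_{K,y}^\delta\bigl(B,\ \hat\theta_K>\hat\theta_K(y)\bigr)\Bigr\}.
\end{equation}
This depends only on the history and the pooled sufficient statistic. The following result is proved in Appendix A.5.

\begin{prop}\label{ssr}
Assume that (\ref{block}) holds for every possible history.
\begin{itemize}
\item[(a)] Proposition \ref{main} holds for the general adaptive trial if $B_k$ in (\ref{rec}) is replaced by the event of the observed history up to stage $k$.
\item[(b)] With $K$ stages as above, Proposition \ref{main} holds with $\bar p^{\,\delta}$ in place of $p_N^\delta$. Moreover, for all $a$ and $(\beta,\sigma)$, the difference $P(\bar p^{\,\delta}\le a)-P(Q^\delta\le a)$ is nonnegative if $\theta>\delta$ and nonpositive if $\theta<\delta$. In both cases it is nonzero unless the two tests agree almost surely.
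\item[(c)] If $Q$ equals its last argument, then the limits in (b) are exact conditionally on the history, and uniformly most accurate among all limits with this property.
\end{itemize}
\end{prop}

With known variance, the inefficiency of combination tests under a prespecified rule is well understood \cite{tm,jt06}. Part (b) gives an improvement with unknown variance that holds at all $\delta$ at once and is given by actual confidence limits. The tests in (c) are selective $t$ tests in the sense of \cite{fst}. The new information is that they invert to an interval, whatever the selection event.

\section{Large sample performance}\label{sec:large}

We now ask what exactness costs. Consider a sequence of trials satisfying (\ref{block}), with the index suppressed, and put $Z_k^\delta=\sqrt{I_k}(\hat\theta_k-\delta)/\sigma$.

There are two standard regimes \cite{lsc}. In the first, the final information is asymptotically deterministic, and the benchmark is the fixed sample interval based on all the data. In the second, the stopping look remains random in the limit, and the benchmark is the known variance version of (\ref{rec}). To define it, take $0<t_1<\dots<t_K=1$ and Borel sets $A_k\subset\RR^{k-1}$. Let $\zeta$ be centred normal with covariances $\sqrt{t_i/t_j}$ for $i\le j$, and write $A_k$ also for the event $\{(\zeta_1,\dots,\zeta_{k-1})\in A_k\}$. Put $p_1^*(z)=1-\Phi(z)$ and
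$$
p_k^*(z)=\min\bigl\{a\in[0,1]:\ P\bigl(A_k,\ p_{k-1}^*(\zeta_{k-1})\le a\bigr)\ge P(A_k,\ \zeta_k>z)\bigr\}.
$$

\begin{prop}\label{large}
\begin{itemize}
\item[(a)] Suppose there are looks $k\le k'$, varying along the sequence, with $P(k\le N\le k')\to1$, $\nu_k\to\infty$ and $I_{k'}/I_k\to1$. Then for every $0<a<1$,
$$
\sqrt{I_N}\,\{q(a)-\hat\theta_N\}/\sigma\to\Phi^{-1}(a)\quad\text{in probability.}
$$
\item[(b)] Suppose $N\le K$ with $K$ fixed, $\nu_1\to\infty$ and $I_k/I_K\to t_k$. Suppose also that, under $\theta=\delta$, the symmetric difference of $B_k$ and $\{(Z_1^\delta,\dots,Z_{k-1}^\delta)\in A_k\}$ has probability tending to zero for $2\le k\le K$. Then $p_N^\delta-p_N^*(Z_N^\delta)\to0$ in probability, under $\theta=\delta$ and under contiguous alternatives.
\end{itemize}
\end{prop}

The proof is in Appendix A.6. Part (a) places no bound on the number of looks. Part (b) applies to the designs of Proposition \ref{compat}(a) with fixed boundaries when $\sqrt{I_K}(\delta-\delta_0)/\sigma$ converges. For these designs the induction in Appendix A.3, applied to $\zeta$, shows that $p^*$ is the stagewise ordering p-value of \cite{siegmund,trm}. Our limits thus stand to the classical ones as Student's interval stands to the normal interval.

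\section{Discussion}\label{sec:disc}

An unknown variance is no obstacle to exact interval estimation after a sequential trial with normal responses. Because both limits come from one monotone p-value function, they cannot cross, and no futility bound or minimal first stage precision is needed. Because the continuation regions are arbitrary, the construction applies to equivalence designs, where the trial stops in the middle of the sample space and the stagewise ordering has no obvious meaning. This answers the three difficulties raised in \cite{orp}. The limits define their own final test, however, and need not reproduce the decisions of the tests in \cite{potvin,maurer,orp}.

The results have limitations. The rule must be specified in advance and followed, which is not required by anytime-valid methods, nor of the sample size rule in a combination test. Exactness relies on normal errors with a common variance. A rule for one endpoint that uses the data of another correlated endpoint is not covered.

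The coverage in Proposition \ref{main} is unconditional, and like that of other exact sequential intervals it can be poor given the stopping look \cite{strickland}. Part of this is unavoidable. For any exact interval that equals Student's interval when $N=1$, the probability of continuing and covering $\theta$ must equal that of the first stage interval. When this probability is small, the intervals reported after continuation can be very short, and Proposition \ref{main} does not exclude $l=u$. Similarly, if the final sample size nearly reveals the interim estimate, then (\ref{rec}) can give the first stage much weight. For trials that always have a final stage of predetermined size, Proposition \ref{ssr}(b) and (c) provide other weightings and conditional coverage.

If the rule uses the data only through the pairs $(\hat\theta_j,\hat\sigma_j)$, then $p_k^\delta$ is a function of $(\hat\theta_k,\hat\sigma_k)$. With two looks, the probabilities in (\ref{rec}) are then double integrals, and by monotonicity the limits can be found by bisection. We have not carried out a numerical study, and the choice of a good stopping rule for a given trial remains a separate question.

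\section*{Appendix}

\subsection*{A.1.\enspace Proof of Proposition \ref{main}}

We begin with two lemmas about a single look $k$, and drop that index from $E$, $\nu$, $\tilde x$, $\hat\theta$, $\hat\sigma$, $R$, $C$ and $\mu$. A function or event on $\RR^{n_k}$ is called \emph{past} if it depends only on the first $n_{k-1}$ coordinates.

\begin{lemma}\label{geom}
Assume (\ref{block}). Let $f\ge0$ be a bounded past Borel function, and fix $y$ with $\hat\sigma(y)>0$. Put
$$
M^\pm(\delta,f)=R^\delta(y)^{(\nu-1)/2}\int f(y')\,\one\bigl\{\pm(\hat\theta(y')-\hat\theta(y))>0\bigr\}\,d\mu_y^\delta(y').
$$
Then $M^+(\delta,f)$ is nondecreasing in $\delta$, and $M^-(\delta,f)$ is nonincreasing in $\delta$.
\end{lemma}

\begin{proof}
By (\ref{block}), $E$ contains a two-dimensional subspace $\Pi$ of vectors whose first $n_{k-1}$ coordinates vanish. Let $\Pi'$ be its orthogonal complement in $E$, which has dimension $\nu-1$. Write $\tilde x=\xi+\xi'$, and write points of the sphere as
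$$
y'=(y-\tilde y)+z+v,\qquad \xi,z\in\Pi,\quad \xi',v\in\Pi'.
$$
Then $f(y')=f(y-\tilde y+v)$ does not involve $z$.

Under $\mu_y^\delta$, the vector $v$ is uniform on the ball in $\Pi'$ with centre $\delta\xi'$ and squared radius $R^\delta(y)$. Given $v$, the vector $z$ is uniform on a circle with centre $\delta\xi$. This is Archimedes' projection theorem. It holds because, for a standard normal vector in $E$, the share of the squared length that lies in $\Pi'$ is $\mathrm{Beta}((\nu-1)/2,1)$, and this share and the directions of the two components are independent.

The volume of the ball is proportional to $R^\delta(y)^{(\nu-1)/2}$. Hence, with a constant $c_\nu>0$,
$$
M^\pm(\delta,f)=c_\nu\int_{\Pi'}f(y-\tilde y+v)\,\kappa^\pm(\delta,v)\,dv .
$$
Here $\kappa^\pm(\delta,v)$ is the fraction of the circle on which $\pm(\hat\theta(y')-\hat\theta(y))>0$, and it is zero if $v$ is outside the open ball. It suffices to prove that $\kappa^\pm$ are monotone in $\delta$ for fixed $v$.

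Put $g=\tilde x^T\tilde y-\xi'^{\,T}v$, which does not depend on $\delta$. The difference $\hat\theta(y')-\hat\theta(y)$ has the sign of $\xi^Tz-g$. The squared radius of the circle is
$$
\rho^2=R^\delta(y)-\|v-\delta\xi'\|^2=\|\tilde y\|^2-\|v\|^2-2\delta g+\delta^2\|\xi\|^2,
$$
and $v$ lies in the open ball exactly when this expression is positive.

If $\xi=0$, then
$$
\kappa^+=\one\{g<0,\ \|\tilde y\|^2-\|v\|^2>2\delta g\},\qquad
\kappa^-=\one\{g>0,\ \|\tilde y\|^2-\|v\|^2>2\delta g\}.
$$
The first is nondecreasing in $\delta$ and the second is nonincreasing.

If $\xi\ne0$, put
$$
t=\delta\|\xi\|-g/\|\xi\|,\qquad h=\|\tilde y\|^2-\|v\|^2-g^2/\|\xi\|^2 .
$$
Then $\rho^2=t^2+h$, where $t$ increases with $\delta$ and $h$ is free of $\delta$. If $\omega$ is the angle between $z-\delta\xi$ and $\xi$, then $\xi^Tz-g$ has the sign of $t+\rho\cos\omega$. Thus $\kappa^\pm=\kappa(\pm t)$, where
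$$
\kappa(t)=\begin{cases}\dfrac1\pi\arccos\Bigl(\dfrac{-t}{\sqrt{t^2+h}}\Bigr),&h>0,\\[2ex] \one\{t>\sqrt{-h}\},&h\le0.\end{cases}
$$
In both cases $\kappa$ is nondecreasing.
\end{proof}

\begin{lemma}\label{step}
Let $B$ be a past event. For each $\delta$, let $a\mapsto H^\delta(a)$ be a distribution function on $[0,1]$ whose values are past Borel functions, and suppose $H^\delta(a)$ is nonincreasing in $\delta$. Define
$$
p^\delta(y)=\min\Bigl\{a\in[0,1]:\ \int_BH^\delta(a)\,d\mu_y^\delta\ge\mu_y^\delta\bigl(B,\ \hat\theta>\hat\theta(y)\bigr)\Bigr\}
$$
if $\hat\sigma(y)>0$, and $p^\delta(y)=1/2$ otherwise. Put $\varphi=\one\{p^\delta\le a\}$.
\begin{itemize}
\item[(i)] Under (\ref{block}), $p^\delta(y)$ is nondecreasing in $\delta$ for every $y$.
\item[(ii)] If $\theta=\delta$, then $E[\one_B\varphi]=E[\one_BH^\delta(a)]$ for all $(\beta,\sigma)$.
\item[(iii)] Suppose $\psi:\RR^{n_k}\to[0,1]$ satisfies the identity in (ii) in place of $\varphi$. Then either $\psi=\varphi$ almost everywhere on $B$, or $(\theta-\delta)E[\one_B(\varphi-\psi)]>0$ for all $\theta\neq\delta$ and all $(\beta,\sigma)$.
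\end{itemize}
\end{lemma}

\begin{proof}
(i) Fix $a$, and fix $y$ with $\hat\sigma(y)>0$. By right continuity in $a$, we have $p^\delta(y)\le a$ if and only if
$$
D(\delta):=\mu_y^\delta\bigl(B,\ \hat\theta>\hat\theta(y)\bigr)-\int_BH^\delta(a)\,d\mu_y^\delta\le0 .
$$
The distribution of $\hat\theta$ on the sphere has no atoms, so
$$
R^\delta(y)^{(\nu-1)/2}D(\delta)=M^+\bigl(\delta,\one_B(1-H^\delta(a))\bigr)-M^-\bigl(\delta,\one_BH^\delta(a)\bigr).
$$
Both $M^\pm$ increase with their second argument. By Lemma \ref{geom} and the monotonicity of $H^\delta$, the right side is nondecreasing in $\delta$. So $D(\delta)\le0$ implies $D(\delta')\le0$ for all $\delta'<\delta$. Since $a$ is arbitrary, $p^{\delta'}(y)\le p^\delta(y)$.

(ii) Condition on $C^\delta$, and let $\mu$ be the uniform distribution on the corresponding sphere. If $\mu(B)>0$ and $y$ has distribution $\mu(\,\cdot\mid B)$, then $\mu(B,\hat\theta>\hat\theta(y))$ is uniform on $[0,\mu(B)]$. Hence $\int_B\varphi\,d\mu=\int_BH^\delta(a)\,d\mu$, which also holds if $\mu(B)=0$. Now take expectations.

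(iii) By (ii) and completeness, $\int_B(\varphi-\psi)\,d\mu=0$ on almost every sphere. On each sphere there is a finite $c$ such that $\varphi=\one\{\hat\theta>c\}$ $\mu$-almost everywhere. For general $\theta$, the conditional distribution given $C^\delta$ has $\mu$-density proportional to $e^{\eta\hat\theta}$, where $\eta=I_k(\theta-\delta)/\sigma^2$. Moreover
$$
\int_B(\varphi-\psi)e^{\eta\hat\theta}\,d\mu=\int_B(\varphi-\psi)(e^{\eta\hat\theta}-e^{\eta c})\,d\mu
=\operatorname{sign}(\eta)\int_B|\varphi-\psi|\,|e^{\eta\hat\theta}-e^{\eta c}|\,d\mu .
$$
Normalizing and averaging over $C^\delta$ gives the claim.
\end{proof}

We now prove Proposition \ref{main}. The recursion (\ref{rec}) is the case $B=B_k$, $H^\delta(a)=\one\{p_{k-1}^\delta\le a\}$ of Lemma \ref{step}. Since $p_1^\delta$ is nondecreasing in $\delta$, part (a) follows from (i) by induction. Parts (ii) and (iii) of the lemma concern one $\delta$ at a time, and use neither (\ref{block}) nor monotonicity in $\delta$.

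The variables $p^\delta_{N\wedge k}$ and $p^\delta_{N\wedge(k-1)}$ agree outside $B_k$. By (ii) they have the same distribution when $\theta=\delta$. Hence each $p^\theta_{N\wedge k}$ is uniform. Since $N$ is almost surely finite, $p_N^\theta$ is uniform too. By completeness we also obtain, for later use,
\begin{equation}\label{condunif}
P\bigl(p^\delta_{N\wedge k}\le a\mid C_k^\delta\bigr)=a\qquad\text{when }\theta=\delta .
\end{equation}

By (a),
\begin{equation}\label{sandwich}
\{q(a)>\delta\}\subset\{p_N^\delta\le a\}\subset\{q(a)\ge\delta\}.
\end{equation}
The stopped data take values in the disjoint union of the sets $\{N=k\}\subset\RR^{n_k}$. There they have a density that is positive and continuous in the parameters. Their distributions are therefore mutually equivalent and, by Scheff\'e's lemma, continuous in total variation. Fix $(\beta,\sigma)$ and indicate the effect by a subscript. By (\ref{sandwich}),
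$$
P_\delta(q(a)>\theta)\ge a\ \text{ for }\delta>\theta,\qquad P_\delta(q(a)\ge\theta)\le a\ \text{ for }\delta<\theta .
$$
Letting $\delta\to\theta$ gives $P_\theta(q(a)>\theta)=P_\theta(q(a)\ge\theta)=a$. By equivalence, each event $\{q(a)=\delta\}$ is null under all parameter values. Together with (\ref{sandwich}), this proves the first two claims of (c). If $\theta\le-\Delta$, rejection of $H_0$ requires $\theta<l$, and if $\theta\ge\Delta$ it requires $\theta>u$. This bounds the type 1 error by $\alpha$.

It remains to show that $q(a)$ is finite. Apply (iii) with $\psi=\one\{p_{k-1}^\delta\le a\}$ for $k=2,3,\dots$. For $\delta<\theta$ this gives $P(p_N^\delta\le a)\ge P(\pi_1^\delta\le a)$, and the right side tends to one as $\delta\to-\infty$. For $\delta>\theta$ the inequality is reversed, and the right side tends to zero as $\delta\to\infty$. Now use (\ref{sandwich}). \hfill$\square$

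\subsection*{A.2.\enspace Proof of Proposition \ref{opt}}

Parts (ii) and (iii) of Lemma \ref{step} also apply at $k=1$, with $B=\RR^{n_1}$ and $H^\delta(a)=a$, in which case $p^\delta=\pi_1^\delta$.

(a) The two tests agree outside $B_k$ and have the same rejection probability when $\theta=\delta$. So $E[\one_{B_k}\psi]=P(B_k,\,p_k^\delta\le a)$ for $\theta=\delta$ and all $(\beta,\sigma)$. Now apply Lemma \ref{step}(iii).

(b) Suppose that $\check p_j=p_j^\delta$ almost surely on $B_j$ for all $j<k$, which is vacuous for $k=1$. Then $\check p_{N\wedge k}$ and $p^\delta_{N\wedge k}$ agree outside $B_k$, and both are uniform when $\theta=\delta$. By completeness, $B_k\cap\{\check p_k\le a\}$ and $B_k\cap\{p_k^\delta\le a\}$ have the same measure on almost every sphere. On a sphere, each is the intersection of $B_k$ with an upper tail of $\hat\theta_k$, so one contains the other. They therefore agree almost surely. Letting $a$ range over the rationals gives $\check p_k=p_k^\delta$ almost surely on $B_k$. \hfill$\square$

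\subsection*{A.3.\enspace Proof of Proposition \ref{compat}}

The statistics $T_1^\delta,\dots,T_k^\delta$ depend only on the direction of $\tilde y-\delta\tilde x_k$. When $\theta=\delta$, they are therefore jointly independent of $C_k^\delta$. Null sets are the same for all parameter values, so we may prove each claim under a convenient value of $\theta$.

(a) Take $\theta=\delta=\delta_0$ and put $e_k=P(N<k,\ T_N^\delta\ge b_N)$. We claim that, almost surely on $B_k$,
\begin{equation}\label{stagewise}
p_k^\delta=e_k+G_k(T_k^\delta),\qquad\text{where } G_k(t)=P(B_k,\ T_k^\delta>t).
\end{equation}
This holds for $k=1$. Assume it for $k$. Then $p_k^\delta$ maps $P$ restricted to $B_k$ to Lebesgue measure on $(e_k,e_k+P(B_k))$. The event $B_{k+1}=B_k\cap\{d_k<T_k^\delta<b_k\}$ corresponds to the subinterval $(e_{k+1},e_{k+1}+P(B_{k+1}))$. By independence, both sides of the inequality in (\ref{rec}) at look $k+1$ equal the corresponding unconditional probabilities. For $a$ in that subinterval the inequality reads $a-e_{k+1}\ge G_{k+1}(T_{k+1}^\delta)$. This proves (\ref{stagewise}) for $k+1$.

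If the test rejects at look $k$, then (\ref{stagewise}) gives $p_k^\delta\le e_{k+1}\le e_{K+1}=\alpha$. So the rejection region is contained in $\{p_N^\delta\le\alpha\}$. Both have probability $\alpha$, so they agree almost surely, and Proposition \ref{main}(c) applies.

(b) Take $\theta=\delta=-\Delta$, condition on $C_k^\delta$, and let $\mu$ be the conditional distribution. The disjoint events $\{N<k\}$ and $B_k\cap\{T_k^\delta\ge b_k\}$ both imply that $T_j^\delta\ge b_j$ for some $j\le k$. By independence, their $\mu$-probabilities sum to at most $\alpha$. By (\ref{condunif}),
$$
\mu(B_k,\ p_k^\delta\le\alpha)\ \ge\ \alpha-\mu(N<k)\ \ge\ \mu(B_k,\ T_k^\delta\ge b_k).
$$
Both outer events are intersections of $B_k$ with upper tails of $\hat\theta_k$. Hence, almost surely on $B_k$, $T_k^{-\Delta}\ge b_k$ implies $p_k^{-\Delta}\le\alpha$.

Now take $\theta=\delta=\Delta$. The vector $(T_j^\theta)_{j\le K}$ has a symmetric distribution, so the same argument applies to lower tails. It shows that, almost surely on $B_k$, $T_k^{\Delta}\le-b_k$ implies $p_k^\Delta>1-\alpha$. Proposition \ref{main}(c) completes the proof. \hfill$\square$

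\subsection*{A.4.\enspace Proof of Proposition \ref{sharp}}

Let the trial take the third observation exactly when $(Y_1,Y_2)$ lies in one of three discs. Their centres are $(4,0)$, $(1,1)$ and $(-2,-1)$, and their areas are $0.7\epsilon$, $\epsilon$ and $\epsilon^2$. Consider $\delta=\pm1/2$. We have $T_1^\delta=(y_1+y_2-2\delta)/|y_1-y_2|$, and the critical value is $6.31\ldots$. So for small $\epsilon$, $p_1^\delta>\alpha$ on the first disc and $p_1^\delta\le\alpha$ almost everywhere on the second.

Take $y=(-2,-1,5)$, which has sum $2$ and $R_2^\delta(y)=30-4\delta+3\delta^2$. Over a point $(y_1',y_2')$ the sphere has the two sheets $y_3'=\delta\pm\rho$, where
$$
\rho^2=R_2^\delta(y)-(y_1'-\delta)^2-(y_2'-\delta)^2 .
$$
On each sheet the density of $(y_1',y_2')$ is proportional to $1/\rho$. At the three centres, $\rho^2$ equals $14+4\delta+\delta^2$, $28+\delta^2$ and $(5-\delta)^2$. Over each of the first two centres, the sum $y_1'+y_2'+y_3'$ is strictly above $2$ on the upper sheet and strictly below $2$ on the lower sheet.

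It follows that $\mu_{2,y}^\delta(B_2,\,\hat\theta_2>\hat\theta_2(y))-\mu_{2,y}^\delta(B_2,\,p_1^\delta\le\alpha)$ is a positive multiple of
$$
\frac{0.7}{\sqrt{14+4\delta+\delta^2}}-\frac1{\sqrt{28+\delta^2}}+o(1),\qquad\epsilon\to0 .
$$
The second fraction equals $0.188\ldots$. The first equals $0.2$ at $\delta=-1/2$ and $0.173\ldots$ at $\delta=1/2$. Hence $p_2^{1/2}(y)\le\alpha<p_2^{-1/2}(y)$ for small $\epsilon$. The same expansion holds uniformly over all $y$ with $(y_1,y_2)$ in the third disc and $|y_3-5|<\epsilon$, and this set has positive probability. \hfill$\square$

\subsection*{A.5.\enspace Proof of Proposition \ref{ssr}}

On the event $B$ of a given history, the data have the density of the corresponding fixed design, and $B$ is a past event for its last stage. So Lemma \ref{step} applies to each history, and its conclusions may be summed over the countably many histories of a given length. The complete data again have a positive density, continuous in the parameters, on a countable disjoint union of Borel sets. With these remarks, the proof of Proposition \ref{main} gives (a).

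For (b), use Lemma \ref{step} with $H^\delta=A^\delta$, keeping the value $1/2$ on $\{\hat\sigma_K=0\}$. This is permitted because each $r_k^\delta$ is nondecreasing in $\delta$, so that $A^\delta(a)$ is nonincreasing in $\delta$. Part (i) shows that $\bar p^{\,\delta}$ is monotone. When $\theta=\delta$, each $r_k^\delta$ is uniform given the earlier stages. Hence $Q^\delta$ is uniform, and by (ii),
$$
P(B,\ \bar p^{\,\delta}\le a)=E[\one_BA^\delta(a)]=P(B,\ Q^\delta\le a)
$$
for every history. Summing shows that $\bar p^{\,\theta}$ is uniform. Part (iii) with $\psi=\one\{Q^\delta\le a\}$ gives the comparison.

The rest of Proposition \ref{main} follows as in Appendix A.1, with $Q^\delta$ replacing $\pi_1^\delta$ in the proof of finiteness. Indeed, $\{Q\le a\}$ and $\{Q>a\}$ have positive volume. By monotonicity they contain neighbourhoods in the unit cube of $(0,\dots,0)$ and $(1,\dots,1)$, respectively. So $P(Q^\delta\le a)$ tends to one as $\delta\to-\infty$ and to zero as $\delta\to\infty$.

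In (c) we have $A^\delta(a)=a$, so (ii) gives exactness conditionally on each $B$. If $q'$ is any other limit with $P(q'>\theta\mid B)=a$ for all parameter values, then (iii) applies to $\psi=\one\{q'>\delta\}$ for every $\delta$. \hfill$\square$

\subsection*{A.6.\enspace Proof of Proposition \ref{large}}

For $i\le j$, the vector $\tilde x_i$, padded with zeros, lies in $E_j$ and satisfies $\tilde x_i^T\tilde x_j=I_i$. So $I_j(\hat\theta_j-\theta)$ has independent normal increments in $j$, and $Z_i^\delta$ and $Z_j^\delta$ have correlation $\sqrt{I_i/I_j}$.

(a) Fix a real $h$ and put $\delta=\theta+h\sigma/\sqrt{I_{k'}}$. Let $P_0$ be obtained from the true distribution $P$ by adding $(\delta-\theta)\tilde x_{k'}$ to the mean of the first $n_{k'}$ responses. Let $P_1$ be obtained by adding a further $\sigma\tilde x_{k'}/\sqrt{I_{k'}}$. Both belong to the model, with effects $\delta$ and $\delta+\sigma/\sqrt{I_{k'}}$. On the data up to look $k'$ the three sequences are mutually contiguous, and $dP_1/dP_0=\exp(Z_{k'}^\delta-1/2)$. With $z=\Phi^{-1}(1-a)$, put
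$$
\varphi_j=\one\{p^\delta_{N\wedge j}\le a\},\qquad \tau=\one\{\pi_k^\delta\le a\},\qquad \tau'=\one\{Z_{k'}^\delta>z\}.
$$

Under $P_0$, both $\varphi_k$ and $\tau$ have conditional mean $a$ given $C_k^\delta$, by (\ref{condunif}). On each sphere their rejection regions are nested within $B_k$. The conditional probability that they differ within $B_k$ is therefore at most that of $\{N<k\}$. Hence
$$
P_0(\varphi_k\ne\tau)\le2P_0(N<k)\to0 .
$$
Also $P_0(\tau\ne\tau')\to0$, because $\nu_k\to\infty$ and $I_{k'}/I_k\to1$. By Proposition \ref{opt}(a) and contiguity,
$$
E_1\varphi_{k'}\ge E_1\varphi_k=E_1\tau'+o(1).
$$
On the other hand, $E_0\varphi_{k'}=E_0\tau'=a$, so
$$
E_1(\tau'-\varphi_{k'})=e^{-1/2}E_0\bigl[\,|\tau'-\varphi_{k'}|\,|e^{Z_{k'}^\delta}-e^{z}|\,\bigr].
$$
The right side thus tends to zero. As $Z_{k'}^\delta$ is standard normal under $P_0$, we get $P_0(\varphi_{k'}\ne\tau')\to0$, and the same holds under $P$.

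Since $P(N\le k')\to1$, the events $\{\sqrt{I_{k'}}(q(a)-\theta)/\sigma>h\}$ and $\{Z_{k'}^\theta+\Phi^{-1}(a)>h\}$ agree with probability tending to one. Applying this on finite grids of values $h$ gives
$$
\sqrt{I_{k'}}\,(q(a)-\theta)/\sigma=Z_{k'}^\theta+\Phi^{-1}(a)+o_P(1).
$$
Finally $I_N/I_{k'}\to1$ in probability, and $Z_N^\theta-Z_{k'}^\theta=o_P(1)$ by Kolmogorov's maximal inequality. This proves (a).

(b) By contiguity it suffices to take $\theta=\delta$. We show by induction that $\one_{B_k}\{p_k^\delta-p_k^*(Z_k^\delta)\}\to0$ in probability. This is clear for $k=1$. It is also clear if $P(A_k)=0$, since then $P(B_k)\to0$. So let $k\geq2$ and $P(A_k)>0$.

Given $C_k^\delta$, the vector $(Z_1^\delta,\dots,Z_k^\delta)$ is a $k$-dimensional linear image of a uniform point on a sphere in dimension $\nu_k+1$, with squared radius $R_k^\delta/\sigma^2$. In orthonormal coordinates $s\in\RR^k$, its density is proportional to
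$$
\bigl(1-\sigma^2\|s\|^2/R_k^\delta\bigr)_+^{(\nu_k-k-1)/2}.
$$
We have $R_k^\delta/(\sigma^2\nu_k)\to1$ in probability. By Scheff\'e's lemma, the conditional distribution therefore converges in total variation, in probability, to that of $(\zeta_1,\dots,\zeta_k)$. Moreover, by Markov's inequality, events of vanishing probability have conditional probabilities that vanish in probability.

Let $\hat F$ be the distribution function of $p_{k-1}^\delta$ and $\hat G$ the survival function of $Z_k^\delta$, both given $C_k^\delta$ and $B_k$. Let $F$ and $G$ be the corresponding functions for $p_{k-1}^*(\zeta_{k-1})$ and $\zeta_k$ given $A_k$. By the preceding paragraph and the induction hypothesis, $\hat F\to F$ in the L\'evy metric and $\hat G\to G$ uniformly, both in probability. By definition,
$$
p_k^\delta=\hat F^{-1}(\hat G(Z_k^\delta)),\qquad p_k^*(Z_k^\delta)=F^{-1}(V),\qquad V=G(Z_k^\delta).
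$$
Extend $F^{-1}$ by $0$ to the left of $[0,1]$ and by $1$ to the right. When both distances are below $\epsilon$,
$$
|p_k^\delta-p_k^*(Z_k^\delta)|\le F^{-1}(V+2\epsilon)-F^{-1}(V-2\epsilon)+\epsilon .
$$
Given $B_k$, the distribution of $V$ tends in total variation to the uniform distribution, under which the right side has mean at most $5\epsilon$. Since $\epsilon$ is arbitrary, the induction is complete. \hfill$\square$

\end{document}
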